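\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mix}{\pi_{\mathrm{mix}}}
\newcommand{\unif}{\pi_{\mathrm{unif}}}

\begin{document}
\title{Minimal Memory for Constrained Co-safe and Recurrence Planning in Finite MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xuan and Wang showed that, for a co-safe objective and a co-safe constraint on a finite Markov decision process (MDP), some optimal policy is stationary on the product with the two automata. We strengthen this theorem for any number $m$ of constraints. First, we replace the automata by a residual automaton, which need not recognize the specifications. On the resulting product, one stationary policy is optimal for co-safe specifications, and two stationary policies with one switch are optimal for recurrence (deterministic B\"uchi) specifications. Second, we identify the memory required. We count the number $N$ of preferences over futures that histories with a common last label can induce. For every tuple of $\omega$-regular specifications, some MDP requires $N$ memory states. For recurrence specifications, an initial lottery over $m+1$ policies with $N$ states each is optimal, so $N$ is exact when the lottery is not charged as memory. If no history leaves exactly a property and its negation undecided, the lottery can be removed: $N$ states suffice in the co-safe case and $2N$ in the recurrence case. The factor $2$ is attained, and no bound in terms of $N$ holds for general linear temporal logic.
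\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} autonomous agent that must meet several temporal requirements, each with a prescribed probability, has to remember part of its past. The usual design runs one automaton per requirement and lets the policy read their states. Xuan and Wang \cite[Thm.~1]{XW} prove that this is enough for one objective and one constraint in co-safe linear temporal logic (sc-LTL) on a finite Markov decision process (MDP). Some optimal policy is stationary on the product of the MDP with the two deterministic finite automata (DFAs).

We study two questions that this theorem raises. The first is whether less memory would do. The second concerns requirements that no finite prefix can certify, such as ``never collide'' or ``keep returning to base''. These lie outside the switching argument of \cite{XW}, as its Remark~1 explains. The established treatment uses $\omega$-automata, which can be very large.

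Our answers rest on \emph{residuals}. The residual of a specification after a history is the set of futures that would complete the history to a satisfying path. The residuals determine how the agent ranks random futures. We show that the agent must remember this ranking, because an MDP can test it with a single decision. For recurrence specifications, that is, those accepted by deterministic B\"uchi automata, random exploration can replace everything else the automata store. This class contains the co-safe and safety formulas, as well as patrolling and request--response tasks.

For finite MDPs and any number $m$ of constraints, we prove the following.
\begin{enumerate}
\item On the product with the residual automaton, a stationary policy is optimal for co-safe specifications. Two stationary policies and one switch are optimal for recurrence specifications. In the latter case the residual automaton can be arbitrarily smaller than any recognizing automaton.
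\item An explicit number $N$, which depends only on the specifications, is a lower bound on worst-case memory for every $\omega$-regular tuple. It is exact for every recurrence tuple if an initial lottery over $m+1$ policies is free.
\item Without a lottery, the worst-case memory is exactly $N$ for co-safe tuples and lies between $N$ and $2N$ for recurrence tuples. Here we assume that no history leaves exactly a property and its negation undecided. This always holds for sc-LTL formulas without the next operator.
\end{enumerate}
For general LTL we obtain a switching theorem and a sufficient product, but we do not determine the exact memory.

Sections~\ref{sec:prelim} and~\ref{sec:problem} fix notation and state the problem. Section~\ref{sec:product} builds the product and states the two main theorems, which are proved in Sections~\ref{sec:switch} and~\ref{sec:memory}. Section~\ref{sec:lp} gives the linear program (LP). Section~\ref{sec:case} works out examples and shows that the bounds are sharp.

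\subsection*{Related work}
Weighted sums of $\omega$-regular objectives were solved in \cite{CY}, and simultaneous thresholds by Etessami et al.\ \cite{EKVY}. Both use products with recognizing automata. The latter also proves that stationary policies suffice for absorbing targets. For $k$ general reachability targets, Randour, Raskin and Sankur \cite{RRS} show that $2^{k/2}$ memory states can be necessary, already for thresholds equal to one. For arbitrary thresholds we obtain the exact value $2^k-1$. The bound of one randomization per constraint is due to Ross \cite{Ross}, and finite lotteries for general payoffs are studied in \cite{MR}.

Several of our tools are known. The separation of a cheap first phase from the analysis of end components appears in lazy determinization \cite{Lazy} and in limit-deterministic automata \cite{LDBA}. There, the second phase still relies on an automaton that certifies acceptance. Lemma~\ref{lem:as} is the almost-sure principle for tail objectives \cite{Cha,GH}. Uniform play inside an end component replaces memory for Muller conditions in \cite{CdAH}, and Lemma~\ref{lem:unif} is an instance of the agreement between topological and probabilistic largeness for $\omega$-regular sets \cite{VV}. Theorem~\ref{thm:switch} combines these ideas with the flow method of \cite{EKVY}.

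Exact memory bounds are better understood in two-player games. They are known for safety conditions, through antichains of residuals \cite{CFH}, for Muller conditions with randomization \cite{Horn}, and for generalized reachability, where the value $2^k-1$ also occurs \cite{FH}. Sufficient arena-independent memory structures for pure strategies are characterized in \cite{BFRV} for regular objectives and in \cite{BORV} for stochastic arenas. Our lower bound allows the memory to be randomized and tailored to the MDP. Its test is the spherical scoring rule \cite{GR}. To our knowledge, the characterization in Theorem~\ref{thm:memory} is new.

\section{Preliminaries}\label{sec:prelim}

\subsection{Labeled Markov Decision Processes}
A labeled MDP (LMDP) is a tuple $\mathcal M=(S,A,T,\beta,\Lambda,L)$. The state set $S$ and the action sets $A(s)\ne\emptyset$ are finite, $T(s,a,\cdot)$ is the law of the next state, and $\beta$ is the initial law. The map $L:S\to\Sigma$ assigns labels from the finite alphabet $\Sigma=2^\Lambda$. Policies may be randomized and history dependent. A policy is \emph{stationary} if its action law depends only on the current state.

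\begin{definition}
A \emph{$k$-state policy} keeps a memory value $c_t\in\{1,\dots,k\}$. The law of $c_0$ depends on $s_0$, the law of $a_t$ on $(s_t,c_t)$, and the law of $c_{t+1}$ on $(s_t,c_t,a_t,s_{t+1})$. A \emph{lottery} draws one of finitely many policies at the start and follows it forever.
\end{definition}

An \emph{end component} is a nonempty set of state--action pairs that is closed under transitions and strongly connected. Its \emph{uniform policy} chooses uniformly among its actions at each of its states, and almost surely visits all these states infinitely often. Maximal end components (MECs) have disjoint state sets. Under every policy, the pairs that occur infinitely often almost surely form an end component \cite{dA}.

\subsection{Specifications and Residuals}
A \emph{specification} is a Borel set $\phi\subseteq\Sigma^\omega$, and we identify an LTL formula with its set of models. A path satisfies $\phi$ if its label sequence lies in $\phi$. The \emph{residual} of $\phi$ after $u\in\Sigma^*$ is
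\[
u^{-1}\phi=\{z\in\Sigma^\omega: uz\in\phi\}.
\]
An $\omega$-regular specification is \emph{co-safe} if it is open, meaning that each of its words has a prefix with residual $\Sigma^\omega$. It is a \emph{recurrence} specification if a deterministic B\"uchi automaton accepts it. The complements of these two classes are the \emph{safety} and \emph{persistence} specifications \cite{MP}.

We use the following standard facts \cite{Thomas}. LTL formulas define $\omega$-regular sets. These sets are closed under Boolean operations and residuals, have finitely many residuals, and contain an ultimately periodic word when nonempty. The recurrence specifications are the $\omega$-regular countable intersections of open sets. They are closed under finite unions, finite intersections and residuals. Every $\omega$-regular set is a positive Boolean combination of recurrence and persistence specifications.

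\section{Problem Formulation}\label{sec:problem}
Fix $\Phi=(\phi_0,\dots,\phi_m)$ with $m\ge0$. Let $p_i(\pi)$ be the probability that the path generated by $\pi$ satisfies $\phi_i$, and put $p=(p_0,\dots,p_m)$. The planning problem is
\begin{equation}\label{eq:problem}
\max_\pi\ p_0(\pi)\quad\text{s.t.}\quad p_i(\pi)\ge\tau_i,\quad 1\le i\le m.
\end{equation}
The setting of \cite{XW} is $m=1$ with co-safe formulas. For fixed $\Phi$, we ask how much memory an optimal policy needs in the worst case over finite LMDPs and feasible thresholds.

\begin{example}\label{ex:one}
Let $\phi_0=\square\lozenge(b\wedge\bigcirc^n b)$, $\phi_1=\square\lozenge c$ and $\tau_1=1/2$. The agent starts at a state labeled $b$, where it can stay or move to an absorbing state labeled $c$. A stationary policy has performance $(1,0)$ or $(0,1)$. Tossing one coin and remembering the result gives the optimum $(1/2,1/2)$, so two memory states are needed.

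The languages $\phi_0$ differ for different $n$, so the automata recognizing them have unbounded size. We will see that two memory states nevertheless suffice for every $n$ and every finite LMDP.
\end{example}

\section{Reducing Memory via the Residual Product}\label{sec:product}

\subsection{Product Construction}
We will use several automata that describe the payoff still to be earned. The following definition covers all of them.

\begin{definition}
A \emph{payoff automaton} consists of a finite set $Q$, a map $\delta:Q\times\Sigma\to Q$, and Borel functions $U_q:\Sigma^\omega\to\mathbb R^d_{\ge0}$ with finite range, such that
\begin{equation}\label{eq:payoff}
U_q(\ell z)=g(q,\ell)+\alpha(q,\ell)\,U_{\delta(q,\ell)}(z)
\end{equation}
for all $q$, $\ell$ and $z$. Here $g(q,\ell)\in\mathbb R^d_{\ge0}$ and $\alpha(q,\ell)\in(0,1]$. We require $(g,\alpha)=(0,1)$ on every transition that lies on a cycle.
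\end{definition}

Its \emph{product} with $\mathcal M$ has state set $X=S\times Q$. Action $a$ leads from $x=\langle s,q\rangle$ to $x'=\langle s',\delta(q,L(s'))\rangle$ with probability $T(x,a,x')=T(s,a,s')$. We write $g(x,x')$ and $\alpha(x,x')$ for the values of $g$ and $\alpha$ at $(q,L(s'))$. The \emph{payoff} of a path with states $x_t=\langle s_t,q_t\rangle$ is $U=U_{q_0}(L(s_1)L(s_2)\cdots)$. Thus
\begin{equation}\label{eq:shift}
U(x_0x_1\cdots)=g(x_0,x_1)+\alpha(x_0,x_1)\,U(x_1x_2\cdots).
\end{equation}
Every transition of an end component lies on a cycle. Hence $U$ is \emph{prefix independent} there: adding or deleting a finite prefix inside the component does not change it.

\begin{definition}
For $u\in\Sigma^*$, let $q_i(u)=u^{-1}\phi_i$, except that $q_i(u)=\emptyset$ when $u^{-1}\phi_i=\Sigma^\omega$. The \emph{residual automaton} of $\Phi$ has the states $q(u)=(q_0(u),\dots,q_m(u))$ and the transitions $\delta(q(u),\ell)=q(u\ell)$. Its product with $\mathcal M$ is the \emph{residual product}.
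\end{definition}

So the automaton forgets a specification once it is decided, including which way it was decided. Suppose each $\phi_i$ has finitely many residuals. Set $U_{q,i}=\ind_{q_i}$ and $\alpha=1$, and let $g_i(q,\ell)$ be $1$ if $\ell^{-1}q_i=\Sigma^\omega$ and $0$ otherwise. Then \eqref{eq:payoff} holds. A transition with $g_i=1$ makes coordinate $i$ empty for good, so it lies on no cycle. We therefore have a payoff automaton.

Start the product at $\langle s,q(L(s))\rangle$ with probability $\beta(s)$, and call this law $\beta^\times$. Histories of $\mathcal M$ and of the product correspond bijectively, and
\begin{equation}\label{eq:perf}
p(\pi)=b+\Ex_\pi[U],
\end{equation}
where $b_i=\beta(\{s:L(s)^{-1}\phi_i=\Sigma^\omega\})$.

\subsection{Sufficiency of Switching Policies}
Let $E$ be a MEC of the product with a payoff automaton. Let $O(E)$ be the nonempty finite set of values $v$ such that some policy confined to $E$, started at some state of $E$, has $U=v$ with positive probability.

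\begin{lemma}\label{lem:as}
For each $v\in O(E)$, some policy $\pi_{E,v}$ confined to $E$ has $U=v$ almost surely from every state of $E$. (See the Appendix.)
\end{lemma}

A \emph{switching policy} begins with a stationary policy $\mix$. On each visit to a state $x$ of a MEC $E$, and before acting, it switches permanently to $\pi_{E,v}$ with a probability that depends only on $(x,v)$. It \emph{randomizes at $x$} if its choice among actions and switches at $x$ is not deterministic.

\begin{theorem}\label{thm:switch}
Let $\mathcal M$ be a finite LMDP, let each $\phi_i$ be Borel with finitely many residuals, and let \eqref{eq:problem} be feasible.
\begin{enumerate}
\item[(a)] Some switching policy on the residual product is optimal and randomizes at no more than $m$ states before the switch.
\item[(b)] If all $\phi_i$ are recurrence specifications, every $\pi_{E,v}$ in (a) can be replaced by one stationary policy $\unif$, which plays the uniform policy of each MEC.
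\item[(c)] If all $\phi_i$ are co-safe, some stationary policy on the residual product is optimal and randomizes at no more than $m$ states.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:switch}. A reachable state of the double product of \cite{XW} determines the state of the residual product. Part (c) with $m=1$ therefore implies \cite[Thm.~1]{XW}.

\subsection{The Exact Amount of Memory}
For weights $w\in\mathbb R_{\ge0}^{m+1}$, the utility of a future $z$ after a history $u$ is
\[
W^w_u(z)=\sum_{i=0}^m w_i\,\ind[uz\in\phi_i].
\]
As in expected utility theory, increasing affine changes of $W^w_u$ do not affect how random futures are ranked. Let $f^w_u$ be the increasing affine image of $W^w_u$ with minimum $0$ and maximum $1$. Put $f^w_u=0$ if $W^w_u$ is constant.

\begin{definition}
The \emph{preference number} of $\Phi$ is
\[
N=\max_{w\ge0}\ \max_{\ell\in\Sigma}\ \bigl|\{f^w_{u\ell}:u\in\Sigma^*\}\setminus\{0\}\bigr|,
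\]
or $1$ if this maximum is zero. We call $\Phi$ \emph{antagonistic} if, for some nonempty word $u$, the set of nonempty coordinates of $q(u)$ has the form $\{K,\Sigma^\omega\setminus K\}$.
\end{definition}

The last letter is fixed in the count because a policy can read it off the current state.

\begin{theorem}\label{thm:memory}
Let $\Phi$ be a tuple of $\omega$-regular specifications with preference number $N$.
\begin{enumerate}
\item[(a)] There are a finite LMDP, feasible thresholds and $\varepsilon>0$ such that every lottery over policies with fewer than $N$ states falls at least $\varepsilon$ short of the optimal value or of some threshold.
\item[(b)] If all $\phi_i$ are recurrence specifications, every feasible instance of \eqref{eq:problem} has an optimal lottery over at most $m+1$ policies with $N$ states each.
\item[(c)] Suppose $\Phi$ is not antagonistic. Every feasible instance has an optimal $N$-state policy if all $\phi_i$ are co-safe, and an optimal $2N$-state policy if all are recurrence specifications.
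\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:memory}. A single policy is a trivial lottery, so (a) applies to (c) as well as to (b).

\begin{remark}
Tuples of sc-LTL formulas without $\bigcirc$ are never antagonistic. Such formulas are insensitive to repeated letters, so $K=(u\ell)^{-1}\phi_i$ satisfies $z\in K\Leftrightarrow\ell z\in K$. If $K$ and its complement are open, compactness shows that membership depends only on the first $n$ letters, for some $n$. Then $z\in K\Leftrightarrow\ell^nz\in K\Leftrightarrow\ell^\omega\in K$, so $K$ is $\emptyset$ or $\Sigma^\omega$.
\end{remark}

\section{Optimality of Switching Policies}\label{sec:switch}
We first describe all achievable payoffs by flows, and then simplify the policy used after the switch. Both lemmas hold for any payoff automaton and any initial law $\beta^\times$ on $X$.

\subsection{Stationary Play Before the Switch}
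A \emph{flow} consists of nonnegative numbers $\mu(x,a)$ and $\nu(x,v)$, the latter for $x$ in a MEC $E$ and $v\in O(E)$. Write $\mu(x)=\sum_a\mu(x,a)$ and $o(x)=\mu(x)+\sum_v\nu(x,v)$. We require, for every $x$,
\begin{equation}\label{eq:flow}
o(x)=\beta^\times(x)+\sum_{y,a}\mu(y,a)\,T(y,a,x)\,\alpha(y,x).
\end{equation}
With $r(x,a)=\sum_{x'}T(x,a,x')g(x,x')$, the \emph{value} of the flow is
\[
J(\mu,\nu)=\sum_{x,a}\mu(x,a)\,r(x,a)+\sum_{x,v}\nu(x,v)\,v.
\]
The switching policy of the flow plays $a$ at $x$ with probability $\mu(x,a)/o(x)$ and switches to $\pi_{E,v}$ with probability $\nu(x,v)/o(x)$. If $o(x)=0$, it plays a fixed action.

\begin{lemma}\label{lem:flow}
The switching policy of a flow has expected payoff $J(\mu,\nu)$. Conversely, the expected payoff of every policy is the value of a flow. In particular, the expected payoffs form a polytope.
\end{lemma}

\begin{IEEEproof}
Let $h(x)$ be the expected payoff of the switching policy from $x$, and put
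\[
h(x,a)=r(x,a)+\sum_{x'}T(x,a,x')\alpha(x,x')h(x').
\]
By \eqref{eq:shift} and Lemma~\ref{lem:as},
\begin{equation}\label{eq:harmonic}
o(x)h(x)=\sum_a\mu(x,a)h(x,a)+\sum_v\nu(x,v)\,v.
\end{equation}
Summing over $x$ and using \eqref{eq:flow} gives
\[
\sum_xo(x)h(x)=J+\sum_x\bigl(o(x)-\beta^\times(x)\bigr)h(x).
\]
Hence $\sum_x\beta^\times(x)h(x)=J$.

Conversely, fix a policy $\pi$. Almost surely its path is eventually confined to one MEC $E_\infty$, and from then on the payoff of the suffix is a constant $U_\infty$. We claim that $U_\infty\in O(E_\infty)$ almost surely. Suppose $(E_\infty,U_\infty)=(E,v)$ with positive probability. Then, after some finite history, $\pi$ stays in $E$ and earns $v$ with positive probability. Follow this continuation until it first selects an action outside $E$, and use the uniform policy of $E$ instead from that moment. This shows $v\in O(E)$.

Let $v_t$ be a most likely value of $U_\infty$ given the history at time $t$. By L\'evy's zero--one law, almost surely $v_t=U_\infty$ for all large $t$. For fixed $t$, define a stopped process that follows $\pi$ for $t$ steps. If $x_t$ lies in a MEC $E$ with $v_t\in O(E)$, it stops and declares $v_t$. Otherwise it follows a fixed stationary policy until it is in a MEC $E$, stops, and declares any element of $O(E)$. The stopping time $\theta$ has finite mean. Let $v$ be the declared value and put $\gamma_j=\prod_{k<j}\alpha(x_k,x_{k+1})$. The numbers
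\begin{align*}
\mu(x,a)&=\Ex\sum_{j<\theta}\gamma_j\ind[x_j=x,\ a_j=a],\\
\nu(x,v')&=\Ex\,\gamma_\theta\ind[x_\theta=x,\ v=v']
\end{align*}
satisfy \eqref{eq:flow}. The value of this flow is the expectation of
\[
\sum_{j<\theta}\gamma_jg(x_j,x_{j+1})+\gamma_\theta v.
\]
By \eqref{eq:shift}, this quantity is bounded uniformly in $t$. If the stopped process and $\pi$ share their first $t$ steps, it equals the payoff under $\pi$ with probability tending to one. So $\Ex_\pi[U]$ is a limit of flow values.

The flow values are a linear image of a polyhedron, so they form a closed polyhedron and include $\Ex_\pi[U]$. This polyhedron is bounded by the first part.
\end{IEEEproof}

\subsection{Stationary Play After the Switch}

\begin{lemma}\label{lem:unif}
Fix a coordinate $i$ such that $\{z:U_{q,i}(z)\ge\lambda\}$ is a recurrence specification for all $q$ and $\lambda$. Let $E$ be any end component, and let $\lambda$ be the largest value of $U_i$ on paths of $E$. Then the uniform policy of $E$ has $U_i=\lambda$ almost surely from every state of $E$.
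\end{lemma}

\begin{IEEEproof}
Fix a starting state $x=\langle s,q\rangle$ and a deterministic B\"uchi automaton $\mathcal D$ for $\{z:U_{q,i}(z)\ge\lambda\}$. By strong connectivity and prefix independence, every finite path of $E$ from $x$ extends within $E$ to a path with $U_i=\lambda$.

Let $\mathcal D$ read the labels that the uniform policy generates after $x$. This gives a finite Markov chain in which every finite path of $E$ from $x$ has positive probability. By the extension property, an accepting state of $\mathcal D$ can be reached from every reachable state of the chain. Each reachable bottom component therefore contains an accepting state, and $\mathcal D$ accepts almost surely.
\end{IEEEproof}

The automaton $\mathcal D$ appears only in the proof, and the policy never runs it.

\subsection{Proof of Theorem~\ref{thm:switch}}
(a) By \eqref{eq:perf} and Lemma~\ref{lem:flow}, problem \eqref{eq:problem} is equivalent to the feasible and bounded LP
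\begin{equation}\label{eq:lp}
\begin{aligned}
\max_{\mu,\nu\ge0}\quad&b_0+J_0(\mu,\nu)\\
\text{s.t.}\quad&\eqref{eq:flow},\quad b_i+J_i(\mu,\nu)\ge\tau_i\quad(1\le i\le m).
\end{aligned}
\end{equation}
Add slack variables, take an optimal basic solution, and let $X_+=\{x:o(x)>0\}$. The columns of its positive variables are linearly independent. They vanish in the flow rows of states outside $X_+$, since those states have no inflow or outflow. So at most $|X_+|+m$ variables are positive. Each state of $X_+$ has at least one positive variable, so at most $m$ states have more than one. The switching policy of this flow is as required.

(b) By Lemma~\ref{lem:unif}, the payoff of $\unif$ in $E$ is almost surely at least every $v\in O(E)$, in all coordinates at once. The replacement thus lowers no $p_i$.

(c) Suppose a path in a MEC $E$ has $U_i=1$. Since residuals of $\phi_i$ are open, the path takes a transition with $g_i=1$. This is impossible in $E$, so $O(E)=\{0\}$.

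Take the flow from (a). Play $a$ at $x$ with probability $\mu(x,a)/\mu(x)$, or a fixed action if $\mu(x)=0$, and never switch. This stationary policy randomizes at no more than $m$ states. Its expected payoff $h\ge0$ satisfies $\mu(x)h(x)=\sum_a\mu(x,a)h(x,a)$. Summing as before yields
\[
\sum_x\beta^\times(x)h(x)=J+\sum_x\bigl(o(x)-\mu(x)\bigr)h(x)\ge J.
\]
The policy is therefore feasible and optimal.\hfill$\blacksquare$

\section{Minimality of the Memory}\label{sec:memory}

\subsection{The Lower Bound}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:memory}(a)]
Assume $N\ge2$. Choose $w$, $\ell$ and $u_1,\dots,u_N$ such that the functions $f_j=f^w_{u_j\ell}$ are nonzero and distinct. The sets $\{f_j=0\}$, $\{f_j=1\}$ and $\{f_j\ne f_{j'}\}$ for $j\ne j'$ are nonempty and $\omega$-regular. Let $Z$ be a finite set of ultimately periodic words that meets all of them.

Restrict $f_j$ to $Z$, subtract its mean, and scale the result to a Euclidean unit vector $e_j\in\mathbb R^Z$. The $e_j$ are distinct. Otherwise two restrictions would be related by an increasing affine map. Both have minimum $0$ and maximum $1$, so they would be equal, contrary to the choice of $Z$. The entries of $e_j$ sum to zero and lie in $[-1,1]$, so
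\[
P_j(z)=\frac{1+e_j(z)}{|Z|}
\]
is a probability law on $Z$.

The LMDP draws $j$ uniformly. It spells $u_j$ along a separate deterministic chain and then enters a common test state labeled $\ell$. If $u_j$ is empty, it starts at the test state. The test state has actions $1,\dots,N$. Action $a$ draws $z$ from $P_a$ and enters a deterministic lasso that spells $z$.

Given $j$, the expected weighted utility of action $a$ is
\[
\sum_{z\in Z}P_a(z)W^w_{u_j\ell}(z)=C_j+\kappa_j\,e_j\cdot e_a
\]
with constants $C_j$ and $\kappa_j>0$. It is maximized only by $a=j$, and every other answer loses at least some $\Delta>0$. Let $\pi^*$ always answer $j$, and set $\tau_i=p_i(\pi^*)$.

Consider a $k$-state policy. Let $\rho(c\mid j)$ be the law of its memory at the test, and $\pi(a\mid c)$ its action law there. It answers correctly with probability
\[
\frac1N\sum_{j,c}\rho(c\mid j)\pi(j\mid c)\le\frac1N\sum_c\sum_j\pi(j\mid c)=\frac kN.
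\]
For $k<N$, this gives $w\cdot p(\pi)\le w\cdot p(\pi^*)-\Delta/N$. The same inequality holds for lotteries over such policies. Some coordinate is then at least $\varepsilon=\Delta/(N\|w\|_1)$ below that of $p(\pi^*)$. Since $\pi^*$ is feasible, the claim follows.
\end{IEEEproof}

\subsection{The Upper Bound with a Lottery}
For a scalar payoff, no random switch is needed.

\begin{lemma}\label{lem:scalar}
Consider a payoff automaton with $d=1$. Suppose each MEC $E$ of the product contains an end component $F$ whose uniform policy earns $\max O(E)$ almost surely. Then one stationary policy maximizes the expected payoff from every state of the product.
\end{lemma}

\begin{IEEEproof}
Let $V(x)$ be the optimal value from $x$. Inside a MEC $E$, any state can be reached almost surely without changing the payoff. So $V$ is constant on $E$, and it is at least $\max O(E)$. Call $E$ \emph{terminal} if equality holds.

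Apply Lemma~\ref{lem:flow} with $\beta^\times$ uniform on $X$, and take a flow of maximum value. Its switching policy has $h=V$ at every state. All terms $h(x,a)$ and $v$ in \eqref{eq:harmonic} are at most $V(x)$. Hence $\nu(x,v)>0$ implies $v=V(x)$, and switches occur only in terminal MECs.

Keep $\mix$ outside the terminal MECs. In a terminal MEC $E$, use the uniform policy of $F$ at the states of $F$ and that of $E$ at the other states. This stationary policy agrees with the switching policy until a terminal MEC is entered. It then reaches $F$ and earns the value $V$ almost surely, so it is optimal.
\end{IEEEproof}

\begin{lemma}\label{lem:lottery}
Let $\Phi$ be $\omega$-regular and let \eqref{eq:problem} be feasible. If a class of policies contains a maximizer of $w\cdot p$ for every $w\ge0$, then some lottery over at most $m+1$ of its members is optimal.
\end{lemma}

\begin{IEEEproof}
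By Lemma~\ref{lem:flow}, the vectors $p(\pi)$ form a polytope $\mathcal K$. Every point of $\mathcal K$ lies below a convex combination of vertices of $\mathcal K-\mathbb R_{\ge0}^{m+1}$. Each such vertex is the unique maximizer of some $w\ge0$, so a member of the class attains it. Optimizing the weights of a lottery over these members is an LP with $m$ inequalities and one normalization. An optimal basic solution has at most $m+1$ positive weights.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:memory}(b)]
Fix $w\ge0$. We turn the finitely many functions $f^w_u$ into a payoff automaton with $U_f=f$. Given $f=f^w_u$ and $\ell$, let $\delta(f,\ell)$ be the normalization of $z\mapsto f(\ell z)$, which equals $f^w_{u\ell}$. Let $g(f,\ell)$ be the minimum of $z\mapsto f(\ell z)$. Let $\alpha(f,\ell)$ be its maximum minus its minimum, or $1$ if it is constant. Then \eqref{eq:payoff} holds.

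The state $0$ is absorbing, with $(g,\alpha)=(0,1)$. If a word $y$ labels a cycle at $f\ne0$, then $f(yz)=g'+\alpha'f(z)$ for all $z$. An increasing affine map that sends a finite set with at least two points into itself is the identity. Thus $(g',\alpha')=(0,1)$, which forces $(g,\alpha)=(0,1)$ on every transition of the cycle.

Since $w\ge0$, each set $\{f^w_u\ge\lambda\}$ is a finite union of intersections of the residuals $u^{-1}\phi_i$. It is therefore a recurrence specification. By Lemma~\ref{lem:unif}, we may apply Lemma~\ref{lem:scalar} with $F=E$. This gives a maximizer of $w\cdot p$ that is stationary on the product.

To implement it with $N$ states, number the nonzero functions $f^w_{u\ell}$ separately for each $\ell$, and store the current number. The current label and this number determine the automaton state, so the memory can be updated. Once the automaton reaches $0$, the weighted payoff is decided and the policy may behave arbitrarily. Lemma~\ref{lem:lottery} completes the proof.
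\end{IEEEproof}

For general LTL, the same argument removes the need to recognize the recurrence parts.

\begin{corollary}\label{cor:ltl}
Write $\omega$-regular specifications $\phi_i$ as positive Boolean combinations of recurrence specifications $\rho_j$ and persistence specifications $\chi_k$. Let $\mathcal B$ track the residuals of all $\rho_j$ and run a deterministic Muller automaton for each $\chi_k$. Then every feasible instance of \eqref{eq:problem} has an optimal lottery over at most $m+1$ stationary policies on $\mathcal M\times\mathcal B$.
\end{corollary}

\begin{IEEEproof}
Fix $w\ge0$. The state of $\mathcal B$ after $u$ determines $W^w_u$, so the reachable part of $\mathcal B$ is a payoff automaton with $g=0$ and $\alpha=1$. Let $E$ be a MEC. By the definition of $O(E)$, some path in $E$ earns $\max O(E)$ while its infinitely repeated pairs form an end component $F$. After deleting a prefix, we may assume that this path lies in $F$.

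Start the uniform policy of $F$ at the same state. It almost surely repeats the same set of states, so it agrees with the path on every $\chi_k$. By Lemma~\ref{lem:unif}, applied to the indicators of the residuals of the $\rho_j$, it almost surely satisfies each $\rho_j$ that the path satisfies. By monotonicity it earns $\max O(E)$, and by prefix independence it does so from every state of $F$. Now apply Lemmas~\ref{lem:scalar} and~\ref{lem:lottery}.
\end{IEEEproof}

\subsection{Removing the Lottery}
Call a state $q$ of the residual automaton \emph{live} if it has a nonempty coordinate. Call a live state \emph{pure} if all its nonempty coordinates equal one language $K$. The \emph{reduction} of a live state $q$ is $K$ if $q$ is pure, and $q$ itself otherwise.

\begin{lemma}\label{lem:count}
If $\Phi$ is not antagonistic, then $N$ is the maximum over $\ell$ of the number of distinct reductions of live states $q(u\ell)$, or $1$ if there are none.
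\end{lemma}

\begin{IEEEproof}
The function $f^w_u$ is the normalization of $\sum_iw_i\ind_{q_i(u)}$. It is $0$ if $q(u)$ is not live, and it is $\ind_K$ or $0$ if $q(u)$ is pure. So $N$ is at most the stated number.

For the converse, choose positive weights $w_i$ that are algebraically independent over $\mathbb Q$. Put
\[
D_q(z,z')=\bigl(\ind_{q_i}(z)-\ind_{q_i}(z')\bigr)_{i=0}^m\in\{-1,0,1\}^{m+1}.
\]
For live $q$, some value of $D_q$ is nonzero, so its utility is not constant. Suppose two live states $q,q'$, reached by nonempty words, have the same normalized utility. Then $w\cdot D_q=\kappa\,w\cdot D_{q'}$ for some $\kappa>0$. Fix a pair $(z,z')$ at which $d=D_q$ is nonzero, and let $d'\ne0$ be the value of $D_{q'}$ there.

If $d$ and $d'$ are parallel, then $d=\kappa d'$, so $\kappa=1$. Independence of the weights gives $D_q=D_{q'}$. Each $\ind_{q_i}-\ind_{q'_i}$ is then constant. No coordinate equals $\Sigma^\omega$, so $q=q'$.

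Otherwise, let $e,e'$ be the values of $D_q,D_{q'}$ at any pair of words. The equality
\[
(w\cdot d)(w\cdot e')=(w\cdot e)(w\cdot d')
\]
holds as a polynomial identity in $w$. By unique factorization, $e$ is a multiple of $d$, and $e'$ is the same multiple of $d'$. Hence $q_i$ is empty when $d_i=0$, and any two other coordinates of $q$ are equal or complementary. As $\Phi$ is not antagonistic, $q$ is pure. The same holds for $q'$. Their normalized utilities are the indicators of their reductions, so the reductions coincide.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:memory}(c)]
The languages $q_i(u)$, over all $i$ and $u$, form a scalar payoff automaton with $U_K=\ind_K$. Lemmas~\ref{lem:unif} and~\ref{lem:scalar} give a stationary policy $\pi_1$ on its product. From every $\langle s,K\rangle$, this policy maximizes the probability that the subsequent labels form a word of $K$.

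Take the optimal policy of Theorem~\ref{thm:switch}(c) in the co-safe case, and that of Theorem~\ref{thm:switch}(b) in the recurrence case. When it first reaches a pure state, with reduction $K$, hand control to $\pi_1$. This step extends the post-switch policies of \cite{XW}. At that moment every undecided specification has residual $K$, so no $p_i$ decreases.

Live successors of a pure state are pure, and the reduction can be updated from the labels. While the state is live, the new policy thus depends only on the current state of $\mathcal M$, the reduction, and, in the recurrence case, one bit recording the switch. The bit is drawn as part of the memory initialization or update. Once the state is no longer live, all specifications are decided. By Lemma~\ref{lem:count}, numbering the reductions separately for each label takes $N$ memory states, or $2N$ with the bit.
\end{IEEEproof}

\section{Linear Programming Formulation}\label{sec:lp}
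For recurrence specifications, the policy of Theorem~\ref{thm:switch}(b) can be computed as follows. We assume rational data, and that the residual automaton is given together with $g$ and its empty coordinates. We also assume a nondeterministic B\"uchi automaton for each $\phi_i$.
\begin{enumerate}
\item Build the residual product and its MECs.
\item For each MEC $E$, choose a state $x=\langle s,q\rangle$ of $E$ and a shortest word $u$ with $q(u)=q$. Set $v_{E,i}=1$ if $q_i\ne\emptyset$ and some path of $E$ from $x$ has $uL(s_1)L(s_2)\cdots\in\phi_i$. Otherwise set $v_{E,i}=0$.
\item Solve \eqref{eq:lp}, keeping only the switching variables $\nu(x,v_E)$. If the LP is infeasible, so is \eqref{eq:problem}.
\item Return the switching policy of the optimal flow, with $\unif$ after the switch.
\end{enumerate}
By Lemma~\ref{lem:unif}, $v_E$ is the greatest element of $O(E)$, so Step~3 loses nothing. Step~2 is an emptiness test for a B\"uchi automaton. The procedure therefore takes time polynomial in its input. This bound excludes the construction of the residual automaton from formulas, which can be expensive.

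\section{Case Study}\label{sec:case}

\subsection{Memory for Common Tasks}
\emph{Reachability.} Let $\phi_i=\lozenge c_i$ with distinct propositions. After the empty label, any nonempty set of targets may remain. By Lemma~\ref{lem:count} and Theorem~\ref{thm:memory}, the worst-case memory is exactly $2^{m+1}-1$. For $m=1$, this shows that the three modes used in \cite{XW} are necessary.

\emph{Reach--avoid.} Let $\phi_i=(\neg b_i)\,\mathcal U\,c_i$ with distinct propositions. The product of the complete DFAs has $3^{m+1}$ reachable states. The exact memory is again $2^{m+1}-1$.

\emph{Patrolling.} Let $\phi_i=\square\lozenge\chi_i$ with arbitrary sc-LTL formulas $\chi_i$. These are countable intersections of open sets, and hence recurrence specifications. They are prefix independent, so the residual automaton has one state. By Theorem~\ref{thm:switch}(b), two memory states suffice for any number and size of formulas. Example~\ref{ex:one} shows that one does not always suffice.

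\subsection{The Factor Two Is Attained}
Take distinct letters $c_1,\dots,c_n,d_1,\dots,d_n,\#,e$, and put
\[
B=\{c_j\,\#\,d_j:1\le j\le n\}.
\]
Let $\phi_0=B^\omega$ and $\phi_1=B^*e\Sigma^\omega$. Both are definable in LTL. The first is a safety specification and the second is co-safe. They are undecided exactly after the prefixes of words in $B^\omega$, and their residuals there are not complementary. There are $n$ live states after $\#$, none of them pure, and at most one after any other letter. So $N=n$.

Consider an LMDP with one state for each of these letters. It starts at a uniformly random clue $c_j$ and moves to $\#$. There the agent chooses an answer $d_{j'}$. It then either requests a fresh uniform clue or exits to the absorbing state $e$. Let $\tau_1=1-1/(2n)$. The specifications are disjoint, so the optimal value is $1/(2n)$, and an optimal policy almost surely answers every clue correctly.

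Consider the finite Markov chain of an optimal finite-state policy. Each reachable memory value at $\#$ can follow only one clue. Since $p_0>0$, some reachable bottom component avoids $e$. All clues occur in it, so it has $n$ memory values at $\#$ from which exit is impossible. Since $p_1>1-1/n$, each initial clue also leads to a memory value at $\#$ from which exit is possible. These are $n$ further values. Hence $2N$ states are necessary.

\subsection{Residuals Do Not Suffice for Persistence}
Remove the exit, and take $m=0$ and $\phi_0=\Sigma^*B^\omega$. This persistence specification is definable in LTL and prefix independent, so $N=1$. The optimal value is $1$. A finite-state policy that attains it answers all clues correctly in every reachable bottom component, and so has at least $n$ states. The same holds for each policy drawn with positive probability by an optimal lottery. Thus no function of $N$ bounds the memory for persistence specifications.

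\section{Conclusion}
On finite MDPs, the residual product supports stationary optimal policies for co-safe specifications, and optimal policies with two stationary phases for recurrence specifications. The preference number is the exact worst-case memory for recurrence tuples when an initial lottery is free, and for non-antagonistic co-safe tuples when it is not. For non-antagonistic recurrence tuples without a lottery, we have determined the memory only within a factor of two, which is the best possible statement in terms of $N$. We leave open the exact lottery-free memory of antagonistic tuples, and the exact memory beyond the recurrence class.

\section*{Appendix}
We prove Lemma~\ref{lem:as} by the standard restart argument for tail objectives; see \cite{Cha,GH}.

Take a policy confined to $E$ that has $U=v$ with positive probability. By L\'evy's zero--one law, the conditional probability of this event is at least $3/4$ after some finite history, ending at a state $y$. By prefix independence, the continuation of the policy achieves $U=v$ from $y$ with probability at least $3/4$. The uniform policy of $E$ reaches $y$ almost surely. So from every state $x$ of $E$, some policy $\pi_x$ confined to $E$ achieves $U=v$ with probability at least $3/4$.

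Now play in rounds. A round that starts at $x$ follows $\pi_x$ and tracks the conditional probability $Y_t$ of $U=v$ under $\pi_x$, given the history of that round. A new round begins as soon as $Y_t<1/2$. The nonnegative martingale $1-Y_t$ starts at no more than $1/4$. By the maximal inequality, each round ends with conditional probability at most $1/2$. Hence almost surely some round lasts forever.

In that round $Y_t\ge1/2$ for all $t$. Since $Y_t$ converges almost surely to the indicator of $U=v$, the path of the last round has payoff $v$. By prefix independence, so does the whole path.\hfill$\blacksquare$

\end{document}
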